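# Multiple-Output Gini Indices and the Exchange Property

Claude

*Autonomous unpublished manuscript*

### a characterization of the measure transportation approach

**Abstract.** Center-outward Lorenz curves and Gini indices rank individuals by quadratic optimal transport to a fixed reference distribution. We derive this construction, for Gini indices, from axioms that mention neither ranks, couplings, nor additivity. The key axiom is the exchange property of discrete convex analysis: starting from any type that one society has in excess of another, residents can be swapped, bringing the societies closer, without lowering the sum of their indices. In every dimension, a translation-invariant, positively homogeneous index on societies of $k$ individuals has this property if and only if it is the value of an optimal assignment to a fixed $k$-point grid. For finitely supported distributions with arbitrary weights, and indices continuous in those weights, the grid becomes a reference distribution and the Pigou–Dalton principle can replace homogeneity. For absolutely continuous populations with finite mean and bounded, nondegenerate references, these indices generate nested convex middle classes. Their sample versions have exactly distribution-free probability contents. Under finite variance, the associated Kakwani processes, centered at the population means over the sample regions, have Brownian limits in every dimension.

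**Keywords:** Measure transportation, Gini index, gross substitutes, Lorenz potential, middle class, distribution-freeness.

## 1. Introduction

### 1.1 Gini indices and measure transportation

Up to normalization, the Gini index is the covariance between income and rank. When individuals are described by several attributes, ranks no longer come with the data. Measure transportation supplies them: one chooses a reference distribution and matches individuals with reference points so as to maximize covariance (Chernozhukov et al., 2017; Hallin et al., 2021). On this basis, Hallin and Mordant (2022) have built a theory of center-outward Lorenz curves, Gini indices, and middle classes. Fan et al. (2022) develop a parallel theory on the unit cube.

Many multivariate indices, however, reduce to Gini's in dimension one. Why should inequality be measured by optimal transport, with the quadratic cost, and with a reference common to all societies? The existing answers postulate additivity under a suitable rearrangement, which already comes close to the conclusion.

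Our answer rests on a property of a different kind. If incomes $x$ are more frequent in one society than in another, some of their holders can be swapped for holders of an income that is more frequent in the second society, without lowering the sum of the two absolute Gini indices. This statement makes no use of the order of the real line.

Theorem 1 shows that this property, with translation invariance and homogeneity, forces an index on societies of $k$ individuals to be
$$
\frac1k\max_{\pi}\sum_{j=1}^k x_{\pi(j)}\cdot g_j ,
$$
where $\pi$ ranges over permutations and $g_1,\dots,g_k\in\mathbb R^d$ is a fixed grid. The grid, the matching, and the bilinear surplus are all conclusions, and no regularity is assumed. For arbitrary weights, assuming continuity in those weights, we obtain the same result with a reference distribution in place of the grid.

Exchange also has a statistical meaning. Define a middle class by removing the $k$ observations that form the most unequal group. For transport indices, this gives convex regions whose contents have the Beta laws of Wilks' tolerance intervals. Theorem 2 is a converse: among continuous, translation-invariant, homogeneous indices, only transport indices give distribution-free contents when an additive individual score is allowed to enter the selection.

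### 1.2 Organisation of the paper

Section 2 reviews earlier characterizations. Section 3 states and proves the main theorem. Section 4 constructs the convex middle classes and their Lorenz potentials. Section 5 deals with estimation, and Section 6 gives examples delimiting the assumptions.

## 2. A brief history of Gini indices and their axioms

We work with absolute indices throughout; the classical relative Gini coefficient is obtained on dividing by the mean.

### 2.1 Single-output concepts

For independent integrable variables $X,X'$ with continuous distribution function $F$ and quantile function $Q$,
$$
\tfrac12\,\mathbb E|X-X'|=\mathbb E\big[X(2F(X)-1)\big]=\int_0^1Q(t)(2t-1)\,dt .
$$
Replacing $2t-1$ by another centered nondecreasing weight gives the generalized Gini indices. Their characterizations by Weymark (1981), Schmeidler (1986), and Yaari (1987) assume additivity or independence for similarly ordered variables.

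### 2.2 The multivariate case

Koshevoy and Mosler (1997) extend the first expression above, using distances or volumes. The second leads to the following definition. A distribution is called *centered* if it has a finite first moment and mean zero.

**Definition 1.** Call *transport index* with centered reference $\nu$ the functional
$$
G_\nu(P):=\max\{\mathbb E[X\cdot V]:\ X\sim P,\ V\sim\nu\}.
$$
We use it when $P$ is finitely supported, or when $P$ has finite mean and $\nu$ has bounded support.

Let $\omega$ be the uniform distribution on the unit sphere, and $\mathrm U_d$ the law of a vector with direction $S\sim\omega$ and an independent radius uniform on $[0,1]$. For absolutely continuous $P$, the center-outward quantile function $\mathbf Q_\pm=\nabla\psi_\pm$ is the gradient of a convex function pushing $\mathrm U_d$ to $P$, normalized by $\psi_\pm(0)=0$. Its almost everywhere inverse is denoted by $\mathbf F_\pm$. Hallin and Mordant's Lorenz potential is $\Lambda_\pm(u):=\mathbb E\psi_\pm(uS)$. When $P$ has finite mean, $\Lambda_\pm'(u)=\mathbb E[S\cdot\mathbf Q_\pm(uS)]$ almost everywhere, so that
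$$
G_{\mathrm U_d}(P)=\mathbb E[X\cdot\mathbf F_\pm(X)]=\int_0^1\big(\Lambda_\pm(1)-\Lambda_\pm(u)\big)\,du .
$$
Thus $G_{\mathrm U_d}$ is the area above the Lorenz potential.

In risk theory, $G_\nu$ is known as a maximal correlation functional (Rüschendorf, 2006). Ekeland, Galichon, and Henry (2012) and Ekeland and Schachermayer (2011) characterize it, among suitably continuous convex functionals $\rho$, by *strong coherence*: $\rho(X)+\rho(Y)$ is the supremum of $\rho(\tilde X+\tilde Y)$ over all couplings. Galichon and Henry (2012) extend Yaari's axioms, with comonotonicity defined through optimal transport to a given reference. These are the closest predecessors of Theorem 1, which assumes no convexity, no reference, and no rule for adding random vectors.

### 2.3 Exchange properties

The exchange property defines valuated matroids (Dress and Wenzel, 1992) and M-concave functions (Murota, 2003). It is a form of the gross substitutes condition of Kelso and Crawford (1982); see Fujishige and Yang (2003). Substitutability in assignment problems goes back to Shapley (1962). In general, exchange does not imply an assignment representation (Ostrovsky and Paes Leme, 2015; Husić et al., 2024). To our knowledge, it has not been shown before that location and scale equivariance restore this implication.

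Two further results should be credited. Gul and Pesendorfer (2006) construct a distribution of linear utilities from suitably regular monotone and linear choice probabilities. Their idea that such probabilities depend only on normal cones lies behind Steps 4 and 5 below. Also, the finite case of Theorem 1 resembles a theorem of Maclagan and Rincón (2022), by which a zero-dimensional tropical ideal of degree $k$ has $k$ points, counted with multiplicity. Neither result is invoked in our proof.

## 3. A characterization of transport indices

### 3.1 The axioms

Let $\mathcal D_k$ be the set of distributions $k^{-1}\sum_{i=1}^k\delta_{x_i}$ on $\mathbb R^d$, repetitions being allowed. Let $\mathcal D_\infty$ be the set of all finitely supported distributions. We write $\mathcal D$ for any one of these classes. For finite $\Sigma\subset\mathbb R^d$, the elements of $\mathcal D$ supported in $\Sigma$ form a compact subset $\mathcal D(\Sigma)$ of $\mathbb R^\Sigma$.

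**Definition 2.** Call *index* a function $I:\mathcal D\to\mathbb R$ that vanishes at Dirac masses and is continuous on each $\mathcal D(\Sigma)$.

The continuity requirement concerns weights only, and is vacuous for $k<\infty$. Writing $I(X)$ for the index of the law of $X$, consider the following axioms.

- **(T)** *Translation invariance:* $I(X+a)=I(X)$ for $a\in\mathbb R^d$.
- **(H)** *Homogeneity:* $I(tX)=tI(X)$ for $t>0$.
- **(PD)** *Pigou–Dalton principle,* on $\mathcal D_\infty$: replacing an atom $p\delta_x$ by $pR$, where $R\in\mathcal D_\infty$ has mean $x$, does not decrease $I$.

**Definition 3.** An index has the *exchange property* **(Ex)** if, whenever $P,P'\in\mathcal D$ and $P\{x\}>P'\{x\}$, there is a point $y$ with $P\{y\}<P'\{y\}$ such that, for $e=\delta_x-\delta_y$,
$$
I(P-\varepsilon e)+I(P'+\varepsilon e)\ \ge\ I(P)+I(P'). \tag{3.1}
$$
On $\mathcal D_k$, this is required for $\varepsilon=1/k$. On $\mathcal D_\infty$, it is required for all sufficiently small $\varepsilon>0$.

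It is customary to ask that pooling societies should not reduce inequality below its average within-society level. Property (Ex) refines this: integration can proceed through pairwise swaps, begun at any overrepresented type, none of which reduces total within-society inequality.

### 3.2 The main result

**Theorem 1.** *Let $d\ge1$.*

*(i) An index on $\mathcal D_k$, $k<\infty$, satisfies (T), (H), and (Ex) if and only if it equals $G_\nu$ for a centered $\nu\in\mathcal D_k$.*

*(ii) For an index $I$ on $\mathcal D_\infty$, the following are equivalent:*

- *$I$ satisfies (T), (H), and (Ex);*
- *$I$ satisfies (T), (PD), and (Ex);*
- *$I=G_\nu$ for a centered distribution $\nu$ on $\mathbb R^d$.*

*In both cases, $\nu$ is unique in the stated class.*

*Proof.* **Transport indices satisfy the axioms.** They vanish at Dirac masses and satisfy (T) and (H). Let $(X,V)$ be optimal for $P$. Spreading $X$ by a randomization that is conditionally independent of $V$ preserves $\mathbb E[X\cdot V]$, which gives (PD). We can also change $X$ into a variable with law $P'$ on an event whose probability is the total variation distance between $P$ and $P'$. Since $V$ is integrable, continuity on $\mathcal D(\Sigma)$ follows.

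For (Ex), glue optimal couplings $(X,V)$ and $(X',V)$ for $P$ and $P'$. Use an atomless probability space for $\mathcal D_\infty$. For $\mathcal D_k$, Birkhoff's theorem allows a space of $k$ equally likely points.

Draw an arrow $z\to z'$ when $\mathbb P(X=z,X'=z')>0$, and let $\Sigma_x$ consist of $x$ and the points reachable from it. Then $P(\Sigma_x)\le P'(\Sigma_x)$, so some $y\in\Sigma_x$ has $P\{y\}<P'\{y\}$. Take a simple path $x=z_0\to\dots\to z_r=y$. For each $l$, swap the values of $X$ and $X'$ on a subset of $\{X=z_{l-1},X'=z_l\}$ of probability $\varepsilon$. The new laws are those in (3.1), and $\mathbb E[(X+X')\cdot V]$ is unchanged. This proves (Ex).

For the converse, let $I$ satisfy (T), (Ex), and either (H) or, on $\mathcal D_\infty$, (PD). We show that the conjugate of $I$ is a positive linear functional of convex potentials. Steps 2 and 7 contain standard facts of discrete convex analysis, which we prove in the form needed.

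**Step 1: the conjugate.** Let $A$ be a nonempty finite set of affine functions $\ell(v)=x\cdot v+\ell(0)$. Denote by $\Sigma_A$ its set of slopes, and by $\beta_A(x)$ its largest intercept at slope $x$, with $\beta_A=-\infty$ outside $\Sigma_A$. Put
$$
w(A):=\max_{P\in\mathcal D(\Sigma_A)}\Big\{I(P)+\int\beta_A\,dP\Big\}.
$$
Then $w$ is nondecreasing in $A$, $w(\{\ell\})=\ell(0)$, and by (T),
$$
w(A+\ell)=w(A)+\ell(0). \tag{3.2}
$$
For any list $\ell_1,\dots,\ell_r$, repetitions allowed, the map $b\mapsto w(\{\ell_i+b_i:i\le r\})$ is convex, nondecreasing, and Lipschitz. By (3.2), the coordinates of its gradient sum to one wherever the gradient exists.

Finally, for finite sets $A,B$ with $A$ nonempty,
$$
w\big(A\cup(B-s)\big)\longrightarrow w(A)\qquad(s\to\infty). \tag{3.3}
$$
Indeed, the left-hand side is at least $w(A)$ and $I$ is bounded on $\mathcal D(\Sigma_{A\cup B})$, so a maximizer $P_s$ has mass $O(1/s)$ outside $\Sigma_A$. For large $s$, its objective is at most $I(P_s)+\int_{\Sigma_A}\beta_A\,dP_s$. By compactness and continuity, the upper limit of this quantity is at most $w(A)$.

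**Step 2: diminishing returns.** Let $A\subset B$, and let $\ell$ have slope $x$. Put $h_A(s):=w(A\cup\{\ell+s\})$, and define $h_B$ similarly. We claim that
$$
h_A-h_B\ \text{ is nondecreasing.} \tag{3.4}
$$
It suffices to prove $h_B'\le h_A'$ almost everywhere. If $\ell(0)+s<\beta_B(x)$, then $h_B'(s)=0$ and there is nothing to prove.

Suppose that $\ell(0)+s>\beta_B(x)$ and that both derivatives exist. Every maximizer $P$ for $h_B(s)$ then has $P\{x\}=h_B'(s)$, and every maximizer $P'$ for $h_A(s)$ has $P'\{x\}=h_A'(s)$. If $h_B'(s)>h_A'(s)$, apply (Ex). The resulting $y$ belongs to $\Sigma_A$, so both modified distributions are feasible. The sum of their objectives rises by at least $\varepsilon(\beta_B(y)-\beta_A(y))\ge0$. Hence $P-\varepsilon e$ is another maximizer, with a different mass at $x$. This contradiction proves (3.4).

Comparing $s=0$ with $s\to-\infty$, and using (3.3), we obtain
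$$
w(B\cup\{\ell\})-w(B)\le w(A\cup\{\ell\})-w(A),\qquad A\subset B. \tag{3.5}
$$

**Step 3: only the upper envelope matters.** Let $\psi_A:=\max_{\ell\in A}\ell$. We show that adding an affine function $\ell\le\psi_A$ to $A$ leaves $w$ unchanged. By linear programming duality, $\ell=\sum_i\lambda_i\ell_i-c$, where the sum is a convex combination of elements of $A$ and $c\ge0$. By monotonicity in the intercepts, we may assume $c=0$.

Under (PD), any mass using $\ell$ can be spread over the slopes of the $\ell_i$, with weights $\lambda_i$, without decreasing the objective. This proves the claim in that case.

Under (H), we have $w(tA)=tw(A)$. Consider $\ell=(1-t)\ell_0+t\ell_1$ with $0<t<1$, and put $N:=w(\{0,\ell_1-\ell_0\})$. By (3.5) and (3.2),
$$
\begin{aligned}
w(\{\ell_0,\ell,\ell_1\})&\le w(\{\ell_0,\ell\})+w(\{\ell,\ell_1\})-w(\{\ell\})\\
&=\ell_0(0)+tN+(1-t)N=w(\{\ell_0,\ell_1\}).
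\end{aligned}
$$
By (3.5) again, $\ell$ adds nothing to any set containing $\ell_0$ and $\ell_1$. Iteration covers all convex combinations.

If $\psi_A=\psi_B$, it follows that $w(A)=w(A\cup B)=w(B)$. Thus $W(\psi_A):=w(A)$ defines a nondecreasing functional on the cone $\mathcal C$ of finite maxima of affine functions.

**Step 4: masses of cells.** For $f\in\mathcal C$, let $m(f)$ be the right derivative at zero of the convex function $s\mapsto W(f\vee s)$. It will turn out to be the reference mass of $\{f\le0\}$. By (3.2), the corresponding left derivative is $\lim_{\delta\downarrow0}m(f+\delta)$. Call $f$ *regular* if the two derivatives agree.

The value $m(f)$ depends only on $f_+:=f\vee0$. Hence (3.4) gives
$$
f_+\le g_+\quad\Longrightarrow\quad m(f)\ge m(g). \tag{3.6}
$$
For $r\ge2$, write
$$
\psi_b:=\max_{i\le r}(\ell_i+b_i),\qquad F_i:=\max_{h\ne i}(\ell_h+b_h)-(\ell_i+b_i).
$$
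Increasing $b_i$ by $s$ turns $\psi_b$ into $\ell_i+b_i+(F_i\vee s)$. Therefore the right partial derivative of $W(\psi_b)$ in $b_i$ is $m(F_i)$, and the two-sided derivative exists when $F_i$ is regular.

We next show that $W(t\psi)=tW(\psi)$ for $t>0$, which needs proof only under (PD). It suffices to consider $t>1$. For almost every $b$, the gradients of $W(t\psi_b)/t$ and $W(\psi_b)$ have coordinates $m(tF_i)$ and $m(F_i)$. By (3.6), $m(tF_i)\le m(F_i)$ for every $i$. Both families sum to one, so they coincide. Thus $W(t\psi_b)/t-W(\psi_b)$ is constant in $b$. Sending $b_2,\dots,b_r$ together to $-\infty$ and using (3.3) shows that the constant is zero.

It follows that $m(tf)=m(f)$, and (3.6) improves to
$$
f_+\le C g_+\ \text{ for some }C>0\quad\Longrightarrow\quad m(f)\ge m(g). \tag{3.7}
$$

**Step 5: additivity.** Take a second potential $\chi_{b'}:=\max_{j\le q}(\ell_j'+b_j')$, $q\ge2$, with associated functions $F_j'$. For $0<t\le1$, the potential $\psi_b+t\chi_{b'}$ is the maximum of $rq$ affine functions indexed by pairs $(i,j)$. The function attached to $(i,j)$, as in Step 4, is
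$$
g=\max\{F_i,\ tF_j',\ F_i+tF_j'\}.
$$
Compare it with $f:=F_i\vee F_j'$, which does not depend on $t$. Since $g_+=(F_i)_++t(F_j')_+$, we have $tf_+\le g_+\le2f_+$. By (3.7), $m(g)=m(f)$.

Moreover, $g\le2f$ where $f\ge0$, and $g\le tf$ where $f<0$. Consequently,
$$
(g+t\delta)_+\le2(f+\delta)_+,\qquad\delta>0,
$$
so that $m(g+t\delta)\ge m(f+\delta)$. Letting $\delta\downarrow0$ shows that $g$ is regular whenever $f$ is.

Increasing $b_i$ and $b_j'$ by $s$ replaces $f$ with $f-s$, which is regular for all but countably many $s$. By Fubini's theorem, all the functions $F_i\vee F_j'$ are regular for almost every $(b,b')$. At such a point, the convex function of the $rq$ intercepts has all its partial derivatives, and is therefore differentiable. The chain rule gives
$$
\frac{\partial}{\partial b_i}W(\psi_b+t\chi_{b'})=\sum_{j\le q}m(F_i\vee F_j'),
$$
and the right-hand side is free of $t$.

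The Lipschitz function $W(\psi_b+\chi_{b'})-W(\psi_b+t\chi_{b'})$ thus does not depend on $b$. Sending $b_2,\dots,b_r$ together to $-\infty$ identifies its value: for all $\psi,\chi\in\mathcal C$,
$$
W(\psi+\chi)-W(\psi+t\chi)=(1-t)W(\chi). \tag{3.8}
$$

It remains to let $t\downarrow0$. Write $\psi=\max_i\ell_i$ and $\chi=\max_j\ell_j'$. The set $\{\ell_i+t\ell_1':i\le r\}$ has value $W(\psi)+t\ell_1'(0)$. Add the remaining functions $\ell_i+t\ell_j'$ one at a time. By (3.5) with $A=\{\ell_i+t\ell_1'\}$, each contributes between $0$ and $t\{W(\ell_1'\vee\ell_j')-\ell_1'(0)\}$. Hence $W(\psi+t\chi)\to W(\psi)$, and (3.8) yields
$$
W(\psi+\chi)=W(\psi)+W(\chi).
$$

**Step 6: the reference distribution.** The space $\mathcal C-\mathcal C$ is a vector lattice containing the constants. By Steps 3–5, $W$ extends to a positive linear functional on it, with $W(1)=1$.

Let $f_n\downarrow0$ pointwise in this space. Choose $C$ such that $f_1\le C(1+\|v\|_\infty)$, and put $h_\rho(v):=(\|v\|_\infty-\rho)_+$. For $\rho\ge1$,
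$$
0\le f_n\le\max_{\|v\|_\infty\le2\rho}f_n(v)+3Ch_\rho .
$$
The maximum tends to zero by Dini's theorem, and $W(h_\rho)\to0$ as $\rho\to\infty$ by (3.3). Thus $W(f_n)\to0$.

The Daniell–Stone theorem (Dudley, 2002, Theorem 4.5.2) now provides a Borel probability measure $\nu$ such that
$$
W(\psi)=\int\psi\,d\nu,\qquad\psi\in\mathcal C. \tag{3.9}
$$
Since $W(\ell)=\ell(0)$ for affine $\ell$, this measure is centered. Also, $m(f)=\nu\{f\le0\}$.

On $\mathcal D_k$, the function $s\mapsto W(f\vee s)$ is a finite maximum of affine functions with slopes in $k^{-1}\mathbb Z$. Every closed cube therefore has $\nu$-mass in $k^{-1}\mathbb Z$. Shrinking cubes to the points of the support shows that $\nu\in\mathcal D_k$.

**Step 7: recovering the index.** Fix a finite set $\Sigma$. For a distribution $P$ on $\Sigma$, let $\bar I(P)$ be the maximum of $\sum_a\lambda_aI(R_a)$ over finite mixtures $P=\sum_a\lambda_aR_a$ with $R_a\in\mathcal D(\Sigma)$. Convex hulls of compact sets in finite dimension are compact, so the maximum is attained and $\bar I$ is concave and upper semicontinuous. By (3.9), for every $b\in\mathbb R^\Sigma$,
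$$
\max_P\Big\{\bar I(P)+\int b\,dP\Big\}=\int\max_{x\in\Sigma}(x\cdot v+b_x)\,d\nu(v)=\max_P\Big\{G_\nu(P)+\int b\,dP\Big\}.
$$
The function $G_\nu$ is continuous, and it is concave because couplings can be mixed. Having the same conjugate, $\bar I$ and $G_\nu$ coincide.

Now let $P\in\mathcal D(\Sigma)$. Among the mixtures attaining $\bar I(P)$, choose one minimizing $\sum_a\lambda_a\|R_a\|^2$, with the Euclidean norm of $\mathbb R^\Sigma$. The same compactness argument shows that one exists. If some component differs from $P$, there are components $R,R'$ and a point $x$ with $R\{x\}>P\{x\}>R'\{x\}$.

Apply (Ex), and replace equal positive weights of $R$ and $R'$ by $R-\varepsilon e$ and $R'+\varepsilon e$. The mixture remains optimal. The sum of the two squared norms changes by
$$
-2\varepsilon\big(\langle R-R',e\rangle-2\varepsilon\big).
$$
On $\mathcal D_\infty$, this is negative for small $\varepsilon$. On $\mathcal D_k$, it is negative because $\langle R-R',e\rangle\ge3/k$. This contradicts minimality, so $I(P)=\bar I(P)=G_\nu(P)$.

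Finally, any reference in the stated class that represents $I$ satisfies (3.9). Its mass $m(f)$ on each closed polyhedron $\{f\le0\}$ is thus determined by $I$, which proves uniqueness. ∎

### 3.3 Rotations and units of measurement

**Proposition 1.** *Let $I=G_\nu$ be as in Theorem 1(ii).*

*(i) The index is orthogonally invariant if and only if $\nu$ is spherical.*

*(ii) If rescaling any one attribute multiplies $I$ by a positive factor independent of the society, then $I$ depends on at most one attribute.*

*Proof.* For a matrix $M$, the index $X\mapsto I(MX)$ has as its reference the law of $M^\top V$, where $V\sim\nu$. Uniqueness gives (i).

For (ii), suppose $\mathbb E|V_j|>0$, and let $M$ double the $j$th coordinate. Uniqueness gives $MV\overset d=cV$ for some $c>0$. Comparing absolute first moments yields $c=2$, and then $V_h=0$ almost surely for $h\ne j$. ∎

**Remark 1.** The axioms, with orthogonal invariance, therefore lead to a center-outward reference. They leave its radial distribution free, as the weights of a generalized Gini index are free in dimension one. They do not single out $\mathrm U_d$. Part (ii) shows that some choice of units, such as the rescaling in Hallin and Mordant's applications, is unavoidable under these axioms.

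## 4. Convex middle classes and Lorenz potentials

On the line, an interquantile interval is what remains after the most unequal subpopulation of a given size has been removed, inequality being measured by the mean deviation from the median. Transport indices extend this description to every dimension.

### 4.1 Finite populations

Fix nonzero vectors $g_1,g_2,\ldots$ For a labelled family $\mathcal X=(x_1,\dots,x_n)$ and $k\le n$, put
$$
M_k(\mathcal X):=\max_\pi\sum_{j=1}^kx_{\pi(j)}\cdot g_j ,
$$
where $\pi$ ranges over the injections from $\{1,\dots,k\}$ to $\{1,\dots,n\}$.

Call $\mathcal X$ *generic* if, for every $k$, injections with different ranges have different values. Lebesgue-almost every family is generic, since each difference is a nonzero linear form.

**Definition 4.** For generic $\mathcal X$, call *periphery of size $k$* the range $B_k$ of a maximizing injection. Call *empirical middle class* the set
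$$
\hat C_k:=\{x:\ M_k(\mathcal X,x)=M_k(\mathcal X)\}.
$$
Put $B_0=\emptyset$ and $\hat C_0=\mathbb R^d$.

If $M_k^{(j)}$ denotes the optimal value with $g_j$ omitted, then
$$
\hat C_k=\bigcap_{j\le k}\big\{x:\ x\cdot g_j\le M_k(\mathcal X)-M_k^{(j)}(\mathcal X)\big\}.
$$
Thus $\hat C_k$ is a convex polyhedron, computable from $k+1$ assignment problems.

**Proposition 2.** *For a generic family and $k<n$, we have $B_k\subset B_{k+1}$.*

*Proof.* Let $\pi$ and $\tau$ be optimal for $k$ and $k+1$. Start at $j_0=k+1$. As long as $\tau(j_l)\in B_k$, define $j_{l+1}$ by $\pi(j_{l+1})=\tau(j_l)$. Injectivity prevents repetitions, so the sequence ends at some $j_r$ with $\tau(j_r)\notin B_k$.

Use $\tau$ on $\{j_0,\dots,j_r\}$ and $\pi$ elsewhere. This gives an injection of $\{1,\dots,k+1\}$ with range $B_k\cup\{\tau(j_r)\}$. Using $\pi$ on $\{j_1,\dots,j_r\}$ and $\tau$ elsewhere gives an injection of $\{1,\dots,k\}$. Their values sum to $M_k+M_{k+1}$, so both are optimal. ∎

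### 4.2 Absolutely continuous populations

In this subsection, $P$ is absolutely continuous with finite mean. The reference $\nu$ is centered and boundedly supported. It is also nondegenerate, meaning that it has no atom at zero and is not concentrated on a hyperplane.

**Definition 5.** For $0\le u<1$, call *peripheral inequality* the quantity
$$
\Theta_P(u):=(1-u)\max\{G_\nu(R):\ R\text{ a distribution},\ (1-u)R\le P\}. \tag{4.1}
$$
Put $\Theta_P(1)=0$, and call $\Theta_P(0)-\Theta_P(u)$ the *peripheral Lorenz potential*.

Problem (4.1) is a partial transport problem; see Caffarelli and McCann (2010) for the general theory.

**Proposition 3.**

*(i) There are nested compact convex sets $C(u)$, $0<u<1$, with $P(C(u))=u$, such that the unique maximizer in (4.1) is $P$ conditioned on the complement of $C(u)$.*

*(ii) Let $X_1,X_2,\ldots$ be i.i.d. with law $P$, and let $k^{-1}\sum_{j\le k}\delta_{g_j}$ converge weakly to $\nu$. If $k/n\to1-u\in(0,1)$, then almost surely*
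$$
\frac1n\sum_{i\le n,\ i\notin B_k}\delta_{X_i}\longrightarrow P|_{C(u)}\quad\text{weakly}. \tag{4.2}
$$

*(iii) For each $u$, peripheral inequality is nondecreasing in the convex order and subadditive in the underlying random vector.*

*(iv) If $\nu=\omega$, then $\Theta_P(u)\ge\Lambda_\pm(1)-\Lambda_\pm(u)$. If, in addition, $d=1$ or $P$ is spherical, the peripheral Lorenz potential equals $\Lambda_\pm$, and $C(u)$ agrees $P$-almost everywhere with the center-outward region of order $u$.*

*Proof.* Put $\nu_u:=u\delta_0+(1-u)\nu$. A coupling $(X,V)$ of $P$ and $\nu_u$ amounts to a choice of $R$, the law of $X$ given $V\ne0$, together with a coupling of $R$ and $\nu$. Hence $\Theta_P(u)=G_{\nu_u}(P)$.

Optimal couplings exist and have cyclically monotone support (Villani, 2009, Theorems 4.1 and 5.10). By McCann (1995), exactly one coupling has such a support, and it is of the form $V=\nabla\phi(X)$ with $\phi$ convex. Since $\nu$ is boundedly supported, $\phi$ can be taken finite everywhere.

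The closed convex set $K:=\operatorname{argmin}\phi$ agrees with $\{\nabla\phi=0\}$ up to a null set, so $P(K)=u$. If $K$ contained a ray with direction $\theta$, monotonicity of the subdifferential would give $\theta\cdot\nabla\phi\le0$ almost everywhere. This is impossible for a centered nondegenerate $\nu$, so $K$ is compact. Let $C(u)\subset K$ be the closed convex hull of the support of $P|_K$. This proves (i), except for nesting.

An optimal injection defines an optimal matching between the sample and the grid $(g_1,\dots,g_k,0,\dots,0)$. Cyclical monotonicity passes to weak limits, so the empirical couplings converge almost surely to McCann's coupling. Every limit point of $n^{-1}\sum_{i\notin B_k}\delta_{(X_i,0)}$ is a submeasure of that coupling, has mass $u$, and is carried by $\mathbb R^d\times\{0\}$. It must equal $P|_{C(u)}\otimes\delta_0$, which proves (ii).

Sequences $(g_j)$ as in (ii) exist, since a typical i.i.d. sequence from $\nu$ is one. Proposition 2 and (4.2) then give $P|_{C(u)}\le P|_{C(u')}$ for $u<u'$. The supports, and their closed convex hulls, are therefore nested.

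For (iii), suppose that $X$ is dominated by $X'$ in the convex order. By Strassen's theorem and gluing, an optimal pair $(X,V)$ can be extended so that $\mathbb E[X'\mid X,V]=X$. Then $\mathbb E[X'\cdot V]=\mathbb E[X\cdot V]$, which gives monotonicity. Subadditivity follows by splitting $\mathbb E[(X+X')\cdot V]$ for a $V$ optimal for the sum.

For (iv), the vector
$$
V=\frac{\mathbf F_\pm(X)}{\|\mathbf F_\pm(X)\|}\,\mathbf 1\{\|\mathbf F_\pm(X)\|>u\}
$$
has law $\nu_u$, and $\mathbb E[X\cdot V]=\int_u^1\Lambda_\pm'(t)\,dt$. In the two special cases, $V$ is the gradient at $X$ of the distance to an interval or a ball. That distance is convex, so this is the optimal coupling. ∎

## 5. Estimation

### 5.1 Distribution-free probability contents

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. copies of $(X,Y)$, where $X$ has an absolutely continuous law $P$ and $Y$ is real-valued. Write $B_k=\{i_1,\dots,i_k\}$, as Proposition 2 permits. Let $\mathcal F_k$ be generated by these ordered labels and the corresponding pairs.

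**Proposition 4.** *For any nonzero $g_1,\dots,g_n$, the regions $\hat C_k$ are almost surely decreasing in $k$. The vector $(P(\hat C_1),\dots,P(\hat C_n))$ is distributed as $n$ independent uniform variables on $[0,1]$ arranged in decreasing order. In particular,*
$$
P(\hat C_k)\sim\operatorname{Beta}(n+1-k,\ k).
$$
*Given $\mathcal F_k$, the remaining pairs are i.i.d. with the law of $(X,Y)$ conditional on $X\in\hat C_k$.*

*Proof.* Let $s_k(x):=M_{k+1}(X_{i_1},\dots,X_{i_k},x)$. By Proposition 2, $i_{k+1}$ maximizes $s_k(X_i)$ over $i\notin B_k$.

Almost surely, the sample augmented by $x$ is generic for Lebesgue-almost every $x$. For such $x$, membership in $\hat C_k$ means that $x$ is not in the augmented periphery of size $k$, which then equals $B_k$. Proposition 2, applied to the augmented sample, gives
$$
\hat C_{k+1}=\hat C_k\cap\{s_k\le s_k(X_{i_{k+1}})\}
$$
up to a Lebesgue-null set.

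The rest is the argument for sequentially determined blocks of Tukey (1947) and Fraser (1951). Assume the conditional statement for $k$; it is trivial for $k=0$. The function $s_k$ is $\mathcal F_k$-measurable and is a finite maximum of nonconstant affine functions. Given $\mathcal F_k$, the $n-k$ remaining scores are thus i.i.d. with a continuous law.

It follows that $P(\hat C_{k+1})/P(\hat C_k)$ is independent of $\mathcal F_k$ and is distributed as the maximum of $n-k$ uniform variables. Given also the maximizing observation, the others are i.i.d. conditional on a smaller score. This completes the induction. The independent ratios just obtained are those of successive uniform order statistics.

Finally, the regions are closed and convex with positive probability, so inclusion up to null sets implies inclusion. ∎

**Remark 2.** For $d=1$, $g_j=(-1)^j$, and $2r\le n$, the region $\hat C_{2r}$ is the tolerance interval $[X_{(r)},X_{(n+1-r)}]$ of Wilks (1941). Beta laws of this kind also occur for random convex programs (Campi and Garatti, 2008). The role of transport is to make a global maximization of inequality coincide with a sequential construction.

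### 5.2 A converse

Let $I$ be an index on $\mathcal D_k$, and let each individual carry an additional real score $Z_i$. Suppose that $(X_i,Z_i)$, $i\le n$, are i.i.d. with an absolutely continuous law $\tilde P$ on $\mathbb R^{d+1}$. Select the group $B$ of size $k$ maximizing
$$
J(B):=k\,I\Big(\frac1k\sum_{i\in B}\delta_{X_i}\Big)+\sum_{i\in B}Z_i .
$$
This group is almost surely unique. Let $\tilde C$ be the set of points of $\mathbb R^{d+1}$ whose addition to the sample leaves $\max J$ unchanged.

**Theorem 2.** *Fix $n\ge k\ge1$. Let $I$ satisfy (T) and (H), and be continuous in $(x_1,\dots,x_k)$. The following are equivalent:*

*(a) the variance of $\tilde P(\tilde C)$ is the same for all absolutely continuous $\tilde P$;*

*(b) $\tilde P(\tilde C)\sim\operatorname{Beta}(n+1-k,k)$ for all absolutely continuous $\tilde P$;*

*(c) $I=G_\nu$ for a centered $\nu\in\mathcal D_k$.*

*Proof.* Under (c), $J$ is the assignment value for the nonzero vectors $(g_j,1)$, where the $g_j$ form the grid of $\nu$. Proposition 4 in dimension $d+1$ gives (b), which implies (a).

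Assume (a). We may take $k\ge2$, since $I=0$ when $k=1$. Draw two further observations. Let $\mathcal E$ be the event that each of them alone leaves $\max J$ unchanged, but together they increase it. Exchangeability gives
$$
\mathbb E\,\tilde P(\tilde C)=\frac{n+1-k}{n+1},\qquad
\mathbb E\big[\tilde P(\tilde C)^2\big]=\binom nk\Big/\binom{n+2}k+\mathbb P(\mathcal E).
$$
The ratio of binomial coefficients is the probability that neither newcomer is selected from the full sample. By (a), $\mathbb P(\mathcal E)$ does not depend on $\tilde P$.

Replace the scores $Z_i$ by $tZ_i$ and let $t\to\infty$. With probability tending to one, each selection involved consists of the $k$ largest scores, and $\mathcal E$ then fails. Hence $\mathbb P(\mathcal E)=0$ for every $\tilde P$.

Suppose that (Ex) fails. We use the local exchange theorem (Murota, 2003, Theorem 6.4). For a function on $\{p\in\mathbb Z_+^\Sigma:\sum_xp_x=k\}$, it states that exchange holds for all pairs as soon as every pair at $\ell^1$-distance four admits one swap satisfying (3.1).

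There are thus $k-2$ common individuals and four others, labelled $1,2,3,4$, such that
$$
J_{12}+J_{34}>J_{13}+J_{24},\qquad J_{12}+J_{34}>J_{14}+J_{23}.
$$
Here $J_{ij}$ is the value of the common individuals together with $i$ and $j$. The scores cancel in these inequalities.

Choose the four scores so that $J_{12}=J_{34}$, $J_{13}=J_{24}$, and $J_{14}=J_{23}$. This is possible because the three equations are linearly independent. After a small increase in the score of individual $3$,
$$
J_{34}>J_{12}>\max\{J_{13},J_{14},J_{23},J_{24}\}.
$$
Give the common individuals very high scores, add $n-k$ individuals with very low scores, and take $3$ and $4$ as the newcomers. This configuration lies in $\mathcal E$. By continuity, so does an open neighborhood of it, and $\mathbb P(\mathcal E)>0$ for a standard Gaussian $\tilde P$.

This contradiction proves (Ex), and Theorem 1(i) gives (c). ∎

### 5.3 Estimation of Kakwani functions

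Return to the setting of Section 5.1. The conditional Kakwani function records the mean of $Y$ within the middle classes of $X$. For $k<n$, put
$$
\bar Y_k:=\frac1{n-k}\sum_{i\notin B_k}Y_i,\qquad \mu_k:=\mathbb E[Y\mid X\in\hat C_k],
$$
where the expectation concerns a new pair and the region is held fixed. Let $S_k:=(n-k)(\bar Y_k-\mu_k)$ and $S_n:=0$.

**Proposition 5.** *Let $P$, $\nu$, and $(g_j)$ be as in Proposition 3(ii), and let $0<\sigma^2:=\operatorname{Var}Y<\infty$. Put $\gamma(u):=u\operatorname{Var}(Y\mid X\in C(u))$, with $\gamma(0)=0$ and $\gamma(1)=\sigma^2$. Then, in every dimension,*
$$
\big(n^{-1/2}S_{\lfloor n(1-u)\rfloor}\big)_{0\le u\le1}\rightsquigarrow\big(\mathbb B(\gamma(u))\big)_{0\le u\le1}
$$
*in $\ell^\infty[0,1]$, where $\mathbb B$ is a standard Brownian motion.*

*Proof.* For square-integrable $h=h(X,Y)$, define $S_k(h)$ as $S_k$, with $h$ in place of $Y$. Proposition 4 gives
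$$
S_0(h)-S_k(h)=\mathbb E[S_0(h)\mid\mathcal F_k],\qquad
\mathbb E[S_k(h)^2\mid\mathcal F_k]=(n-k)\operatorname{Var}(h\mid X\in\hat C_k). \tag{5.1}
$$
By orthogonality,
$$
\mathbb E S_k(h)^2+\mathbb E\big(S_0(h)-S_k(h)\big)^2=n\operatorname{Var}h. \tag{5.2}
$$

Fix $0<u<1$ and $k=\lfloor n(1-u)\rfloor$. By Proposition 4, $P(\hat C_k)\to u$ in probability. Together with (4.2) and (5.2), this gives $\int_{\hat C_k}h\,dP\to\int_{C(u)}h\,dP$ in probability for every bounded continuous function $h$ of $x$. Approximating $\mathbf 1_{C(u)}$ in $L^1(P)$, we get $P(\hat C_k\triangle C(u))\to0$ in probability. The conditional variances in (5.1) therefore converge to those given $X\in C(u)$.

Let $\mu(u):=\mathbb E[Y\mid X\in C(u)]$, and set
$$
f_u:=(Y-\mu(u))\mathbf 1\{X\in C(u)\},\qquad \tilde f_u:=Y-\mu(u)-f_u .
$$
Then $S_k=S_k(f_u)+S_k(\tilde f_u)$, and the second term is $o_{\mathbb P}(\sqrt n)$ by (5.1). Fatou's lemma and (5.1) give
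$$
\liminf_n n^{-1}\mathbb ES_k(f_u)^2\ge\gamma(u)=\operatorname{Var}f_u .
$$
By (5.2), it follows that
$$
n^{-1/2}S_k=n^{-1/2}\sum_{i=1}^nf_u(X_i,Y_i)+o_{\mathbb P}(1).
$$
This also holds at the endpoints, with $f_0=0$ and $f_1=Y-\mathbb EY$. Nesting gives $\mathbb E[f_uf_{u'}]=\gamma(u\wedge u')$, so the finite-dimensional distributions converge as claimed.

The function $\gamma$ is continuous, by nesting and $P(C(u))=u$. It is nondecreasing because $\gamma(u)=\min_c\mathbb E[(Y-c)^2\mathbf 1\{X\in C(u)\}]$.

For tightness, note that $N_k:=n^{-1/2}(S_0-S_k)$ is a martingale bounded by $\sigma$ in $L^2$. Partition $[0,1]$ into finitely many intervals. Let $D_j$ be the increment of $N$ corresponding to the $j$th interval, and $\Delta_j\ge0$ that of $\gamma$. By Doob's inequality, the probability that $N$ moves by at least $2\eta$ from its initial value on this interval is at most $\eta^{-1}\mathbb E(|D_j|-\eta)_+$.

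By uniform integrability, this bound converges to its value for an $\mathcal N(0,\Delta_j)$ variable, which is at most $3\Delta_j^2/\eta^4$. The sum over $j$ is at most $3\sigma^2\max_j\Delta_j/\eta^4$, and can be made arbitrarily small. The partition criterion of van der Vaart (1998, Theorem 18.14) completes the proof. ∎

Let $\hat\sigma$ be the sample standard deviation of $Y$, and $c_\alpha$ the $(1-\alpha)$-quantile of $\sup_{[0,1]}|\mathbb B|$. Since $\gamma$ maps $[0,1]$ onto $[0,\sigma^2]$, the intervals
$$
\bar Y_k\pm c_\alpha\,\hat\sigma\,\frac{\sqrt n}{n-k},\qquad0\le k<n,
$$
cover all the $\mu_k$ simultaneously with probability tending to $1-\alpha$.

**Remark 3.** These bands concern population means over the regions actually reported. We claim no root-$n$ rate for $\mu_k-\mu(u)$. Nor does Proposition 5 concern Hallin and Mordant's own estimators, since the regions here generally differ from theirs. For recent limit theory on transport potentials and their functionals, see González-Sanz, Mordant, and Sheng (2026) and Kono (2026).

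## 6. Examples

### 6.1 The Gini mean difference

For $d\ge2$, the index $\mathbb E\|X-X'\|$ satisfies (T) and (H), but violates (Ex) already on $\mathcal D_2$. Take two societies occupying the two diagonals of a unit square. Every swap replaces the diagonals by two sides, and so lowers both indices. Exchange thus separates the distance and covariance extensions of the Gini index, which agree up to a constant on the line.

### 6.2 The remaining assumptions

*Homogeneity.* The index $1-\sum_xP\{x\}^2$ satisfies (T), and satisfies (Ex) by the computation in Step 7. For $2\le k\le\infty$, it is not a transport index.

*Translation invariance.* For $d=1$, the absolute Gini index of $X+X_+$ satisfies (H). It satisfies (Ex) because $x\mapsto x+x_+$ only relabels the types. For $2\le k\le\infty$, it is not translation-invariant.

*Continuity in the weights.* On $\mathcal D_\infty$, the diameter of the support satisfies (T), (H), and (PD). It also satisfies (3.1), since small swaps can only enlarge supports. It is discontinuous in the weights, and hence is not a transport index.

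*The score in Theorem 2.* For $d=1$ and $k=4$, consider
$$
I=\big\{(x_{(4)}-x_{(1)})^2+(x_{(3)}-x_{(2)})^2\big\}^{1/2}.
$$
Without additional scores, this index selects the two smallest and two largest observations, and so produces a Wilks interval. It is not piecewise linear, and hence is not a transport index. The additional score therefore cannot be omitted from the converse.
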